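\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{graybox}{colback=gray!6,colframe=gray!35,boxrule=0.5pt,arc=1mm}
\tcolorboxenvironment{theorem}{colback=gray!5,colframe=gray!25,boxrule=0.5pt,arc=1mm}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\title{Sorting from Counterexamples without Convex Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly guesses a hidden ordering of $n$ items, and each
rejected guess is answered with a pair that is said to be out of order. Up
to $k$ of these answers may be lies. Alon, Moran, and Moran proved that
$\Theta(n\log n+nk)$ guesses are necessary and sufficient, and asked for a
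proof that avoids Gr\"unbaum's theorem. We give a short one, which uses
only finite sums and relies on no outside result. It shows that a
deterministic learner, unaware of $k$, succeeds within $6n(\log_2 n+k)+1$
guesses. We also shorten the proof of the matching lower bound for
randomized learners.
\end{abstract}

\section{Introduction}

Suppose that you are arranging a box of undated family photographs by age.
You lay them out in a row, and a relative remarks that two of them are the
wrong way round. You rearrange the row and ask again. The relative's memory
is good, but not perfect. How many attempts will you need? Alon, Moran, and
Moran~\cite{AMM} studied the following model of such an exchange.

\begin{graybox}
\textbf{The model.}
A target ranking $\pi^\star$ of the items $[n]=\{1,\ldots,n\}$ is fixed in
advance. A \emph{query} is a ranking $\pi$ of $[n]$. If $\pi=\pi^\star$,
the oracle may accept it, which ends the game. Whenever it does not accept,
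it names a pair of items, called a \emph{counterexample}. The
counterexample is \emph{truthful} if $\pi$ and $\pi^\star$ order the pair
differently, and is a \emph{lie} otherwise. The oracle may lie at most $k$
times.
\end{graybox}

A natural plan is to run weighted majority~\cite{LW} over all rankings.
But pairwise majorities can form cycles, and a query cannot. One needs
weights for which some \emph{ranking} has a constant fraction of the weight
behind each of its comparisons. In~\cite{AMM} the weights form a
log-concave density on $[0,1]^n$, and the ranking is supplied by the
log-concave version of Gr\"unbaum's theorem~\cite{Gru,LV}, a consequence of
Brunn--Minkowski theory. That paper asks whether there is a more direct
proof.

\subsection{Our Results}

We give an elementary proof of the main theorem of~\cite{AMM}
(Theorem~1.1 there), with explicit constants. Logarithms are to base $2$,
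and $z_+=\max\{z,0\}$.

\begin{theorem}\label{thm:main}
For $n\ge2$ and $k\ge0$, the optimal number of queries is
$\Theta(n\log n+nk)$. More precisely:
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=4pt]
\item There is a deterministic learner, not depending on $k$, that always
makes at most $6n(\log n+k)+1$ queries.
\item For every randomized learner, even one that knows $k$, some target
and oracle force the expected number of queries to be at least
$\max\{n\lfloor\log n\rfloor/8,\ nk/4\}$.
\end{enumerate}
\end{theorem}

From~\cite{AMM} we keep the ideas of sorting by weighted means and of
penalizing by a hinge loss. The analysis there has two substantial parts,
and both become elementary. The decrease of the total weight, which came
from Gr\"unbaum's theorem, now comes from expanding a product with
nonnegative coefficients and summing one inequality. The survival of the
target, which took Jensen's inequality, the law of uniform spacings, and a
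tuned constant, now comes from evaluating the weight at one point.

\paragraph{Organization of the paper.}
Section~\ref{sec:overview} sketches the argument, and
Section~\ref{sec:related} traces its ingredients. The whole proof is in
Section~\ref{sec:proof}, which can be read on its own.
Section~\ref{sec:open} lists what is left open.

\section{Proof Overview}\label{sec:overview}

\subsection{The Upper Bound}

\paragraph{Integer scores as experts.}
An expert is a vector $x\in[n]^n$ that gives each item a score, with ties
allowed. The learner sorts the items by their weighted mean scores. When
told that $j$ should precede $i$, it halves the weight of $x$ once for each
unit by which $x$ violates $x_j\le x_i-1$. The expert that lists the true
positions loses nothing on a truthful round, and is halved at most $n$
times on a lie. So it is enough to show that each round penalizes a
constant fraction of the weight.

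\paragraph{Why means make progress.}
Draw an expert $X$ according to the weights. We need
$\E X_i\le\E X_j$ to imply $\Pr[X_i\le X_j]\ge1/4$, and this is easy once
$X_j-X_i$ is known to be log-concave. Here we use something that
Gr\"unbaum's theorem ignores: each update involves only the difference of
two coordinates. Take two score vectors, and record the two values in each
coordinate, but not which vector has the higher one. Every update favors
giving its two higher values to the same vector. Multiplying out shows that
the same preference then holds for \emph{any} two coordinates $i,j$, and
this is exactly the log-concavity of $X_j-X_i$.

\subsection{The Lower Bound}

For the term $n\log n$, we build the target from $\Omega(n\log n)$ coin
tosses, each deciding the order of one pair. The oracle reports the
earliest toss that the query gets wrong, so each toss costs a query with
probability at least $1/2$. For the term $nk$, the target is a cyclic shift
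of $1,\ldots,n$, and the oracle claims that the last item of the query
should precede its cyclic successor. This is a lie only when that item is
really last, so the learner must try many items $k+1$ times each.

\section{Related Work}\label{sec:related}

\paragraph{Learning orders from counterexamples.}
Without lies, the model is an instance of learning from equivalence
queries~\cite{Ang}; for early work on learning total orders online,
see~\cite{MT,GRS}. The geometric approach of~\cite{AMM} descends from work
on balanced pairs in posets~\cite{KS,KL}. Our lower bounds streamline the
two arguments of~\cite{AMM}, which use a random branch of the MergeSort
tree and a Condorcet cycle. The first is a mistake-tree argument in the
sense of Littlestone~\cite{Lit}.

\paragraph{Sorting by mean integer scores.}
The closest work besides~\cite{AMM} is a subroutine of Daliri and
Mackey~\cite[Section~3.4]{DM} for generalized sorting. They keep the
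integer score vectors consistent with all answers, which are truthful, and
sort by mean score. Their progress lemma is the conclusion of our
Lemmas~\ref{lem:difference} and~\ref{lem:quarter} for the uniform
distribution on these vectors, with the constant $1/e$. They obtain it in
the same two steps, by citing a discrete Brunn--Minkowski
inequality~\cite{HKS} and a theorem of Alqasem, Aravinda, Marsiglietti, and
Melbourne~\cite{AAMM}. Our learner combines this grid with the soft update
of~\cite{AMM}, and we prove both steps directly.

\paragraph{Discrete log-concavity.}
Neither lemma is new as a statement. Lemma~\ref{lem:difference} is a form
of the log-concavity of random height functions, due to
Sheffield~\cite[Lemma~8.2.4]{She}; for order-preserving maps,
see~\cite{DDP,CP}. Our proof joins the two-copy viewpoint of Sheffield's
cluster swapping to the classical expansion that proves Griffiths' first
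inequality for the Ising model (see~\cite{Gin}).
Lemma~\ref{lem:quarter} is a weak form of~\cite[Theorem~1.1]{AAMM}, and
giving up the sharp constant is what makes its proof short.

\section{Arbitrary Rankings}\label{sec:proof}

\subsection{The Upper Bound}

Call $f:\Z\to[0,\infty)$ \emph{log-concave} if
\begin{equation}\label{eq:lc}
  f(a)\,f(a+r+s)\le f(a+r)\,f(a+s)
  \qquad\text{for all }a,r,s\in\Z\text{ with }r,s\ge0.
\end{equation}
The indicator of an interval is log-concave. So is $2^{-(z+1)_+}$, because
the increments of $(z+1)_+$ are nondecreasing. A \emph{pairwise product} is
a function of an integer vector $x$ that is a positive constant times
finitely many factors $f(x_u-x_v)$, each with its own pair $u\ne v$ and its
own log-concave $f$.

\begin{lemma}\label{lem:difference}
Let $X$ be a random point of $[n]^n$ whose probability mass function on
$[n]^n$ is a pairwise product, and let $i\ne j$. Then
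$p(z)=\Pr[X_j-X_i=z]$ is log-concave.
\end{lemma}

\begin{proof}
For $x=(x_0,\ldots,x_n)\in\Z^{n+1}$, let
$g(x)=\Pr[X=(x_1-x_0,\ldots,x_n-x_0)]$. This is a pairwise product on all
of $\Z^{n+1}$: its factors are the given ones and the indicators of
$1\le x_v-x_0\le n$ for $v\in[n]$. For any integers $\alpha,\beta$,
\begin{equation}\label{eq:marginal}
  \sum_{x:\ x_i=\alpha,\ x_j=\beta}g(x)=p(\beta-\alpha),
\end{equation}
since each value of $X$ with $X_j-X_i=\beta-\alpha$ is counted once, at
$x_0=\alpha-X_i$.

Fix $a$ and $r,s\ge1$; if $r$ or $s$ is zero, \eqref{eq:lc} is trivial.
Sum over all ordered pairs $(x,y)$ of vectors with $\{x_i,y_i\}=\{0,s\}$
and $\{x_j,y_j\}=\{a+s,\,a+r+s\}$. Applying \eqref{eq:marginal} to each of
the four choices of $(x_i,x_j)$ gives
\begin{equation}\label{eq:twocopies}
  \sum_{(x,y)}\sgn(x_i-y_i)\sgn(x_j-y_j)\,g(x)g(y)
  =2\bigl[p(a+r)p(a+s)-p(a)p(a+r+s)\bigr].
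\end{equation}
Group the pairs by their coordinatewise minimum $\ell$ and maximum $h$. It
suffices to show that each group contributes a nonnegative amount
to~\eqref{eq:twocopies}.

For $\sigma\in\{\pm1\}^{n+1}$, let $x^\sigma_v=h_v$ if $\sigma_v=1$, and
$x^\sigma_v=\ell_v$ otherwise. As $\sigma$ varies,
$(x^\sigma,x^{-\sigma})$ runs through the group, visiting each pair equally
often. The group therefore contributes a positive multiple of
\begin{equation}\label{eq:signs}
  \sum_\sigma \sigma_i\sigma_j\,g(x^\sigma)g(x^{-\sigma}).
\end{equation}
In the product $g(x^\sigma)g(x^{-\sigma})$, a factor $f(x_u-x_v)$ of $g$
gives rise to
\[
  A=f(\ell_u-\ell_v)f(h_u-h_v)\ \text{ if }\sigma_u=\sigma_v,
  \qquad
  B=f(\ell_u-h_v)f(h_u-\ell_v)\ \text{ if }\sigma_u\ne\sigma_v,
\]
that is, to $\frac{A+B}2+\frac{A-B}2\,\sigma_u\sigma_v$. By \eqref{eq:lc},
applied at $\ell_u-h_v$ with steps $h_u-\ell_u$ and $h_v-\ell_v$, we have
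$A\ge B\ge0$. Hence the summand in \eqref{eq:signs} is a polynomial in
$\sigma$ with nonnegative coefficients. Every monomial sums over $\sigma$
to $0$ or $2^{n+1}$, so \eqref{eq:signs} is nonnegative.
\end{proof}

\begin{lemma}\label{lem:quarter}
Let $Z$ be an integer random variable with finite support and log-concave
mass function~$p$. If $\E Z\ge0$, then $\Pr[Z\ge0]\ge1/4$.
\end{lemma}

\begin{proof}
Let $q=\Pr[Z\ge0]$ and $M=\max_{m\ge1}p(-m)$. For $m,s\ge1$ and $b\ge0$,
\eqref{eq:lc} gives $p(-m)p(b+s)\le p(b)p(s-m)$. Sum over $b$ and $s$.
Each $z\ge1$ can be written as $b+s$ in $z$ ways, so $p(-m)\,\E Z_+\le q$,
and thus $M\,\E Z_+\le q$. Since $\E Z\ge0$,
\[
  1-2q\le(1-q)^2\le2\sum_{1\le m'\le m}p(-m')p(-m)
  \le2M\sum_{m\ge1}m\,p(-m)\le2M\,\E Z_+\le2q.\qedhere
\]
\end{proof}

\begin{graybox}
\textbf{The learner.}
Start with weight $w(x)=1$ for every $x\in[n]^n$. In each round:
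\begin{enumerate}[itemsep=2pt,topsep=4pt]
\item Let $X$ be distributed on $[n]^n$ in proportion to $w$. Query the
ranking that lists the items $v$ by increasing $\E X_v$, breaking ties by
label.
\item If the oracle returns $\{i,j\}$, where the query has $i$ before $j$,
multiply each $w(x)$ by $2^{-(x_j-x_i+1)_+}$.
\end{enumerate}
\end{graybox}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The weight $w$ is always a pairwise product, and in Step~2 we have
$\E[X_j-X_i]\ge0$. By the two lemmas, the vectors with $x_j\ge x_i$ carry
at least a quarter of the weight. Their weights are multiplied by at most
$1/2$ and no weight grows, so each counterexample multiplies the total
weight by at most $7/8<2^{-1/6}$.

Let $x^\star_v$ be the position of item $v$ in $\pi^\star$. If the
counterexample is truthful, then $x^\star_j-x^\star_i+1\le0$ and
$w(x^\star)$ does not change. If it is a lie, we still have
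$x^\star_j-x^\star_i+1\le n$. After $T$ counterexamples, therefore,
\[
  2^{-nk}\le w(x^\star)\le\sum_{x}w(x)\le n^n\,2^{-T/6}.
\]
Thus $T\le6n(\log n+k)$, and only the final query receives no
counterexample.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For each of the two terms, we give a random target and an oracle that force
every deterministic learner to make that many queries on average. A
randomized learner is a mixture of deterministic ones, so the same bound
holds for it, and hence holds for some fixed target.

\medskip\noindent\emph{The term $n\log n$.}
Let $m=\lfloor\log n\rfloor$. Order the first $2^m$ items as follows, and
put the remaining items after them in a fixed order. Pair up the items by a
fixed rule. For each pair, toss a fair coin to send one member to the first
half of the order and the other to the second half. Then order each half
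recursively. This takes $D=m2^{m-1}$ tosses, which concern distinct pairs
$P_1,\ldots,P_D$. The pair $P_c$ is determined by the first $c-1$ tosses,
and toss $c$ decides its order in the target.

The oracle returns the first of $P_1,\ldots,P_D$ that the query misorders.
If there is none, it returns any misordered pair, or accepts if the query
is correct. It never lies. We may assume that the learner always finishes,
since otherwise the expectation is infinite.

Fix $c$ and condition on the first $c-1$ tosses. They determine all the
replies until some query orders $P_1,\ldots,P_{c-1}$ correctly, so they
also determine the first such query. With probability $1/2$ this query
misorders $P_c$, and then the oracle returns $P_c$. Summing over $c$, the
expected number of queries is at least $D/2\ge nm/8$.

\medskip\noindent\emph{The term $nk$.}
Read the items modulo $n$. Choose $R\in[n]$ uniformly, and let the target
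be $R+1,R+2,\ldots,R+n$. Consider the rule that answers a query whose last
item is $v$ with the pair $\{v,v+1\}$. This answer is truthful unless
$v=R$. The oracle follows the rule until it would require a $(k+1)$st lie,
and is truthful from then on.

Run the learner against the rule alone for $T=\lfloor nk/2\rfloor$ rounds.
This run does not depend on $R$, and at most $n/2$ items come last in it
more than $k$ times. With probability at least $1/2$, the item $R$ is not
one of them. In that case the real game agrees with the run for $T$ rounds,
and so takes at least $T+1>nk/2$ queries. The expected number of queries is
thus at least $nk/4$.
\end{proof}

\section{Open Questions and Future Directions}\label{sec:open}

\paragraph{Computational efficiency.}
Our learner averages over $n^n$ vectors, so it does not answer the request
in~\cite{AMM} for an efficient combinatorial algorithm. Can the mean scores
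be replaced by scores that are easy to compute from the graph of
counterexamples?

\paragraph{Geometric ranking classes.}
The second result of~\cite{AMM}, which we do not treat, concerns rankings
obtained by projecting points of $\mathbb R^d$ onto a line. There a
comparison can involve all $d$ coordinates, and
Lemma~\ref{lem:difference} does not apply. Our argument says nothing about
the gap between their bounds $O(d^2\log n+dk)$ and $\Omega(d\log n+dk)$.

\subsection*{AI disclosure}
This note, including its proofs, was written by an AI system.

\end{document}
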